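# A linear-time boosting algorithm with optimal sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund [Fre92] showed that a concept class that can be learned to some fixed error below 1/2 can be learned to error $\epsilon$ in time $O((1/\epsilon)(\log 1/\epsilon)^2\log\log 1/\epsilon)$. Later work removed the logarithmic factors from the sample size, but not from the time. We give a boosting algorithm that halts in time $O(1/\epsilon)$, which is optimal. It reads a sample of optimal size in one pass, and its space depends on $\epsilon$ as in [Fre92]. The average number of weak hypotheses that it evaluates on an example does not depend on $\epsilon$. This answers a question of Høgsgaard [Høg25] on optimal PAC learning in linear time. The algorithm also applies to multi-valued and real-valued functions.

## 1 INTRODUCTION

In the PAC model [Val84], a learner receives examples drawn from an unknown distribution $D$ and labeled by an unknown concept. With probability $1-\delta$ it must output a hypothesis of error at most $\epsilon$. A *weak* learner [KV89] need only reach error $1/2-\gamma$. Schapire [Sch90] proved that a weak learner can be "boosted" into a strong one, so every boosting algorithm gives a general upper bound on the cost of learning.

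Freund [Fre92] bounded four resources: sample size, time, space and hypothesis size. For a fixed weak learner and fixed $\delta$, his Theorem 1 bounds the first two by $O((1/\epsilon)(\log 1/\epsilon)^2\log\log 1/\epsilon)$. He asked how closely the lower bound $\Omega(1/\epsilon)$ can be approached.

For the sample size this is now known. Let $d$ be the VC dimension of the weak hypotheses. Building on Hanneke [Han16], Larsen and Ritzert [LR22] boosted from the optimal number of examples,
$$n=O\big((d/\gamma^2+\log 1/\delta)/\epsilon\big).$$
Their running time is about $n^{1.8}$, with the other parameters fixed. Bagging reduces it to $O(n\log^2 n)$ [Lar23]. A majority of five runs of AdaBoost takes time $O(n\log n)$ and has optimal expected error [HLM24]. Høgsgaard [Høg25] gave an optimal PAC learner that runs in time $O(n\log^2 n)$ and calls a consistent learner on only $O(d)$ examples at a time. He asked whether the time can be made linear in $n$. Three calls to a consistent learner also give the optimal sample size [RZ26], but each call receives $n/3$ examples. We know of no earlier boosting algorithm whose time is $o((1/\epsilon)\log 1/\epsilon)$.

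The last logarithm has a simple cause. An accurate vote needs about $\log 1/\epsilon$ voters, and the algorithms above evaluate every voter on a constant fraction of the sample. Our algorithm looks at a few randomly chosen voters and discards the example if they agree with its label. It is designed so that this test is usually short and so that the examples it wrongly discards do no harm. We obtain the following.

*Fix a weak learner for a class $\mathbf C$, over any domain. Then $\mathbf C$ can be learned with accuracy $\epsilon$ and reliability $\delta$ by an algorithm that*

- *reads $O((1/\epsilon)\log 1/\delta)$ examples, in one pass,*
- *halts in time $O((1/\epsilon)\log 1/\delta+(\log 1/\delta)^2)$,*
- *uses space $O((\log 1/\epsilon)(\log\log 1/\epsilon+\log 1/\delta))$, and*
- *outputs a hypothesis of size and evaluation time $O(\log 1/(\epsilon\delta))$.*

Several ingredients are taken from earlier work.

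- Handling $\gamma$ and $\epsilon$ on separate levels is from [Fre92]. So is the observation that a stage whose filter rarely accepts does little damage.
- The lower level is AdaBoost [FS97], with the margin analysis of [SFBL98]. The capped weights on the upper level follow [DW00, Ser03].
- The three-way majority is Schapire's [Sch90].
- Lemma 7 adapts Hanneke's subsampling argument [Han16], in the form used for votes in [LR22]. Sampling voters from the resulting ensemble is from [Høg25].
- The stopping rule is a sequential test in the sense of Wald [Wal45]. Such tests have been used to speed up the evaluation of ensembles [SM05, PY11, KM26].

The new parts are a boosting stage whose filter has constant average cost (Lemma 6), and a way to reach the optimal sample size while keeping that cost (Lemma 8).

## 2 THE BOOSTING ALGORITHM

An example is a pair $z=(x,y)$, where $y\in\{-1,1\}$ is the label given to $x$ by the target concept. All distributions below are over such correctly labeled examples. The weak learner is denoted `weakLearner`. On every distribution, with probability at least $p>0$, it outputs a hypothesis of error at most $1/2-\gamma$. Its hypotheses lie in a class $H$ of VC dimension at most $d\ge1$.

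A *block* is a function $g=\operatorname{clip}(F/\gamma)$, where $F$ is an average of $T=\lceil14/\gamma^2\rceil$ members of $H$ and clip truncates to $[-1,1]$. A *vote* is the average of a finite list of blocks. The *loss* and the *excess* of a vote $f$ are
$$\ell_f(z)=\frac{1-yf(x)}2,\qquad \varphi_f(z)=\max\{\ell_f(z)-1/8,\;0\}.$$
The loss is affine in $f$ and the excess is convex in $f$. The classifier $\operatorname{sign}f$ is correct outside the set
$$E(f)=\{z:\ell_f(z)\ge1/2\}.$$
We write $M=\lceil d/\gamma^2+\ln 1/\delta\rceil+3$. The letters $C,C_0,C_1$ denote sufficiently large absolute constants.

**Building a block.** `Block` receives $k$ examples and runs for $T$ rounds. In each round it weights the examples in proportion to $\exp(-\gamma\sum_h yh(x))$, where the sum is over the hypotheses kept so far. It calls `weakLearner` on draws from these weights until it gets a hypothesis of weighted error at most $1/2-\gamma$, and keeps that hypothesis. It returns the block formed by the $T$ hypotheses kept.

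**Filtering.** A *test* is a randomized rule that accepts an example $z$ with some probability $a(z)$. `Filter`$(P,a,\alpha)$ draws up to $\lceil1/\alpha\rceil$ examples from $P$ and returns the first that is accepted. If none is accepted, it returns one more example from $P$.

**Probing a list.** `Probe`$(\mu,\Delta)$ has access to a list of $K$ numbers in $[0,1]$. It reads up to $K$ independent, uniformly chosen entries and keeps the running sum of (entry $-\,\mu-\Delta/2$). As soon as this sum is at most $-1/\Delta$, it answers "easy". If that never happens, it reads the whole list and returns its exact mean. In our uses, reading an entry means evaluating one block on one example.

**Rough boosting.** `Rough`$(P,\alpha,\eta)$, for $\alpha\le1/e$, sets
$$\lambda=\lceil\ln1/\alpha\rceil,\qquad K=16\lambda,\qquad \tau_j=\lambda+j/16,\qquad k=\lceil C_0(d/\gamma^2+\ln(2K/\eta))\rceil .$$
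It builds blocks $g_1,\dots,g_K$ and returns their average. Write $s_j(z)=\sum_{i\le j}\ell_{g_i}(z)$. In stage $j=0,\dots,K-1$, it obtains $g_{j+1}$ by running `Block` on $k$ outputs of `Filter`$(P,a_j,\alpha)$. The test $a_j$ is as follows.

1. Draw an exponential random variable $\xi$ with mean 1.
2. If $\xi>\lambda/2$, compute $s_j(z)$ in full.
3. Otherwise, pad the list $\ell_{g_1}(z),\dots,\ell_{g_j}(z)$ with zeros to length $K$. Run `Probe` on it with $\mu=(j/16+\lambda/4)/K$ and $\Delta=1/64$. Reject if the answer is "easy".
4. If $s_j(z)$ is now known, accept exactly when $s_j(z)\ge\tau_j-\xi$.

We shall see that `Rough` is fast but needs a logarithmic factor too many examples. The remaining procedures remove this factor.

**Subsampling.** Let $S$ be a sample of size $9^rM$ and let $R$ be any sample. `Sets`$(S,R)$ is a list of $8^r$ training sets. If $r=0$, the list consists of $S\cup R$. Otherwise, split $S$ into equal parts $S_0,\dots,S_8$ and concatenate the lists
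$$\texttt{Sets}\Big(S_0,\;R\cup\bigcup_{j\notin\{0,i\}}S_j\Big),\qquad i=1,\dots,8.$$
Unions keep multiplicities.

**A slow learner.** `Base`$(P,\epsilon,\delta)$ stores a sample $B$ from $P$. Its size $b$ is the least number of the form $9^rM$ that is at least $2C_1M/\epsilon$. For each $U$ in `Sets`$(B,\emptyset)$ it runs `Rough`$(\mathrm{Unif}(U),\,M/b,\,\delta/(2\cdot8^r))$. It returns the sign of the average of these votes.

**Speeding up a learner.** Given a learner $\Pi$, we define a learner `Reduce`$(\Pi)$ with input $(D,\epsilon,\delta)$. If $\epsilon$ exceeds a small absolute constant $\epsilon^*$, it runs `Base`. Otherwise it sets
$$L=\lceil\ln1/\epsilon\rceil+1,\quad M'=M+\lceil\ln L\rceil,\quad \alpha_1=\epsilon LM'/M,\quad \alpha_2=\epsilon L^4,\quad \eta=\delta/L^3 .$$
For a vote $f$, let $a_f$ be the test that runs `Probe`$(3/8,1/8)$ on the losses of the blocks of $f$ and accepts if a mean of at least $1/2$ is returned.

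1. Compute $f_1=$ `Rough`$(D,\alpha_1,\eta)$.
2. Store a sample $B$ of outputs of `Filter`$(D,a_{f_1},\alpha_1)$. Its size $b$ is the least number of the form $9^rM$ that is at least $80C_1LM'$.
3. For each $U$ in `Sets`$(B,\emptyset)$, compute $f_U=$ `Rough`$(\frac12D+\frac12\mathrm{Unif}(U),\alpha_2,\eta)$, using fresh examples from $D$. Let $\bar f$ be the average of the $f_U$.
4. Put $J=\lceil32\ln(640/(\epsilon\delta))\rceil$. If $\bar f$ has at most $J$ blocks, let $f_2=\bar f$. Otherwise let $f_2$ be the average of $J$ independent, uniformly chosen blocks of $\bar f$. Their positions are chosen before item 3, so the other blocks of each $f_U$ can be discarded once $f_U$ is complete.
5. Let $a$ be the test that accepts if $a_{f_1}$ or $a_{f_2}$ does. Run $\Pi$ on the outputs of `Filter`$(D,a,\alpha_2)$, with accuracy $1/(88L^4)$ and reliability $\delta/2$. Call the result $f_3$.
6. Return the median of $\operatorname{sign}f_1$, $\operatorname{sign}f_2$ and $f_3$.

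Our boosting algorithm is `Reduce`(`Reduce`(`Base`)). One application of `Reduce` makes the time linear. The second brings down the space.

## 3 PERFORMANCE OF THE ALGORITHM

As in [Høg25], we charge unit time for arithmetic operations, including exp and ln. Drawing a random number also takes unit time. We make the usual measurability assumptions on $H$.

**Theorem 1** *Suppose `weakLearner` runs in time $t$ and space $v$, and its hypotheses have size $v'$ and can be evaluated in time $t'$. Suppose an example occupies space $u\le t'$. Let $0<\epsilon,\delta\le1/2$, $M=\lceil d/\gamma^2+\ln 1/\delta\rceil+3$ and $L=\lceil\ln1/\epsilon\rceil+1$. There is an algorithm that, with probability at least $1-\delta$, outputs a hypothesis of error at most $\epsilon$. In every run it*

- *reads $O(M/\epsilon)$ examples, in one pass,*
- *halts in time*
$$O\left(\frac M\epsilon\cdot\frac{t'}{\gamma^2}\;+\;\frac1p\Big(\frac{L^3}{\gamma^2}+\log\frac1\delta\Big)\big(t+t'(M+\log L)\big)\right),$$
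- *uses space $O\big(v+uL(M+\log L)+v'\gamma^{-2}\log\frac1{\epsilon\delta}\big)$, and*
- *outputs a hypothesis of size $O(v'\gamma^{-2}\log\frac1{\epsilon\delta})$ that can be evaluated in time $O(t'\gamma^{-2}\log\frac1{\epsilon\delta})$.*

Only the first term of the time bound grows faster than a power of $\log1/\epsilon$. Hypotheses of at most $v'$ bits satisfy $d\le v'+1$, so the theorem applies under the assumptions of [Fre92, Theorem 1]. This gives the statement in the introduction.

The improvement is in the dependence on $\epsilon$, and three other differences from [Fre92] should be noted.

- Like [LR22], we measure the sample by $d$ rather than by the number $m$ of examples the weak learner uses. When $m$ is much smaller than $d$ and $\epsilon$ is moderate, Freund's sample bound can be the smaller one.
- Our time bound charges explicitly for every evaluation of a weak hypothesis. His has no term in $t'$.
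- Our hypothesis size has $\log1/(\epsilon\delta)$ where his has $\log1/\epsilon$.

For a class of VC dimension $d$, a consistent learner run on $O(d)$ examples is a weak learner with constant $\gamma$ and $p$ [BEHW89]. Theorem 1 therefore answers Question 2 of [Høg25].

**Corollary 2** *Suppose that in a class of VC dimension $d$, a concept consistent with $O(d)$ examples can be found in time $t$ and evaluated in time $t'$. Let $\delta\ge e^{-1/\epsilon}$. Then the class can be PAC learned from $n=O((d+\log1/\delta)/\epsilon)$ examples in time $O\big(nt'+t(L^3+\log1/\delta)\big)$.*

## 4 PROOF OF THE THEOREM

A *step* is the evaluation of one block on one example, or the drawing of one example. It takes time $O(t'/\gamma^2)$. The work done inside `Block` is counted separately, at the end of the proof.

We use one standard fact [KP02, BM02]. Let $z_1,\dots,z_s$ be independent draws from $P$. With probability at least $1-\eta$, for every vote $f$ and for both $\chi=\ell_f$ and $\chi=\varphi_f$,
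$$\mathbb E_P\,\chi\le\frac1s\sum_i\chi(z_i)+C\sqrt{\frac{d/\gamma^2+\ln1/\eta}{s}}.\tag{1}$$
Indeed, $H$ has Rademacher complexity $O(\sqrt{d/s})$ [Dud78]. Taking convex hulls does not increase this complexity, and composing with a $\Lambda$-Lipschitz function multiplies it by at most $\Lambda$. The losses and the excesses therefore have complexity $O(\sqrt{d/(\gamma^2s)})$. Inequality (1) is then the Rademacher bound for $[0,1]$-valued functions.

We begin with the three basic subroutines.

**Lemma 3** *Given $k\ge C_0(d/\gamma^2+\ln1/\eta)$ independent examples from $Q$, `Block` returns, with probability at least $1-\eta$, a block $g$ with $\mathbb E_Q\,\ell_g\le1/250$.*

**Proof:** Each hypothesis kept has weighted correlation at least $2\gamma$ with the labels. By Hoeffding's lemma, each round multiplies the total weight by at most $e^{-2\gamma^2+\gamma^2/2}$. An example with $yF(x)<\gamma$ has final weight at least $e^{-\gamma^2T}$. The fraction of such examples is therefore at most $e^{-\gamma^2T/2}<1/500$. All other examples have loss 0. Now apply (1). ∎

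**Lemma 4** *Let $Q$ be the output distribution of `Filter`$(P,a,\alpha)$, where $\alpha\le1$.*

*(a) For every $\chi\ge0$, we have $\mathbb E_P[a\chi]\le(\mathbb E_Pa+\alpha)\,\mathbb E_Q\chi$.*

*(b) Making at most $k$ calls draws at most $3k/\alpha$ examples. Suppose the test always takes $O(1/\alpha)$ steps, and takes $O(1)$ steps on average under $P$. Then with probability at least $1-e^{-k}$ these calls take $O(k/\alpha)$ steps in all.*

**Proof:** (a) Let $q=\mathbb E_Pa$, which we may assume is positive. Some example is accepted with probability at least $1-e^{-q/\alpha}\ge q/(q+\alpha)$. Given this event, the output has density $a/q$ with respect to $P$.

(b) The costs of the tests form an initial part of a sequence of $N=\lfloor3k/\alpha\rfloor$ independent variables $X_i\in[0,\Lambda]$. Here $\Lambda=O(1/\alpha)$, and the mean is $c=O(1)$. Since $\mathbb Ee^{X_i/\Lambda}\le e^{2c/\Lambda}$, Markov's inequality gives $\Pr[\sum X_i>2cN+k\Lambda]\le e^{-k}$. ∎

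**Lemma 5** *`Probe`$(\mu,\Delta)$, with $0<\Delta\le1$, reads at most $2K$ entries. If the mean of the list is at least $\mu+\Delta$, it returns the mean with probability at least $1/2$. If the mean is at most $\mu$, it reads $O(\Delta^{-2})$ entries in expectation.*

**Proof:** Let $W_i$ be the running sum after $i$ readings. Its increments lie in an interval of length 1.

In the first case the increments have mean at least $\Delta/2$. By Hoeffding's lemma, $e^{-4\Delta W_i}$ is a nonnegative supermartingale. So $W_i$ ever reaches $-1/\Delta$ with probability at most $e^{-4}$.

In the second case the increments have mean at most $-\Delta/2$, so $\mathbb Ee^{2\Delta W_i}\le e^{-i\Delta^2/2}$. Hence $\Pr[W_i>-1/\Delta]\le e^{2-i\Delta^2/2}$. The expected number of readings is at most
$$\sum_{i\ge0}e^{2-i\Delta^2/2}+Ke^{2-K\Delta^2/2}=O(\Delta^{-2}).\qquad∎$$

In the next lemma a single potential function serves two purposes. It bounds the final excess. It also shows that at every stage almost all examples lie far below the acceptance threshold, where `Probe` is fast.

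**Lemma 6** *`Rough`$(P,\alpha,\eta)$ draws $O(Kk/\alpha)$ examples. With probability at least $1-\eta$, it takes $O(Kk/\alpha)$ steps and returns a vote $f$ with $\mathbb E_P\,\varphi_f\le\alpha$.*

**Proof:** The number of examples follows from Lemma 4(b). Let $\psi(x)=e^x$ for $x\le0$ and $\psi(x)=1+x$ for $x\ge0$. Define
$$\Psi_j=\mathbb E_P\,\psi(s_j-\tau_j),\qquad w_j=\psi'(s_j-\tau_j)=\min\{1,e^{s_j-\tau_j}\}.$$

*The acceptance probability.* For fixed $z$, the event $s_j(z)\ge\tau_j-\xi$ has probability $w_j(z)$. If it occurs with $\xi\le\lambda/2$, then
$$s_j(z)\ge j/16+\lambda/2=K(\mu+\Delta),$$
and `Probe` returns the mean with probability at least $1/2$. Thus $w_j/2\le a_j\le w_j$.

*The potential.* Given the earlier stages, the conclusion of Lemma 3 holds for $g_{j+1}$ except with probability $\eta/(2K)$. When it holds, Lemma 4(a) gives
$$\mathbb E_P[w_j\ell_{g_{j+1}}]\le\frac{2}{250}(\mathbb E_Pw_j+\alpha).\tag{2}$$
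The function $\psi'$ changes by a factor of at most $e$ over an interval of length 1. So for $\ell\in[0,1]$,
$$\psi(x+\ell-\tfrac1{16})-\psi(x)\le\Big(e\ell-\frac1{16e}\Big)\psi'(x).\tag{3}$$
We have $2e/250<1/(16e)<1/32$. Hence (2) and (3) give $\Psi_{j+1}\le\Psi_j+\alpha/32$. Also $\Psi_0=e^{-\lambda}\le\alpha$. As long as no stage has failed,
$$\Psi_j\le K\alpha.\tag{4}$$
Since $\tau_K=K/8$ and $\psi(x)\ge\max\{x,0\}$, we get $K\,\mathbb E_P\varphi_f\le\Psi_K\le K\alpha$.

*The cost of the test.* If $s_j>K\mu$, then $s_j-\tau_j>-3\lambda/4$. By (4), Markov's inequality and $\alpha\le e^{1-\lambda}$,
$$P(s_j>K\mu)\le K\alpha e^{3\lambda/4}\le eKe^{-\lambda/4}.$$
We separate three cases: $\xi>\lambda/2$; $s_j>K\mu$; and the rest, to which Lemma 5 applies. The average cost of the test is at most
$$Ke^{-\lambda/2}+2K\cdot eKe^{-\lambda/4}+O(1).$$
This is $O(1)$, because $K=16\lambda$. The largest possible cost is $2K=O(1/\alpha)$. By Lemma 4(b), the stage takes $O(k/\alpha)$ steps except with probability $e^{-k}\le\eta/(2K)$. A union bound over the $K$ stages completes the proof. ∎

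Say that a vote $f$ *fits* a sample $U$ if $\sum_{z\in U}\varphi_f(z)\le M$.

**Lemma 7** *Let $S$ consist of $s=9^rM$ independent examples from $Q$, and let $R$ be fixed. For each $U$ in `Sets`$(S,R)$, let a vote $f_U$ be computed from $U$ and from randomness independent of $S$. Let $\bar f$ be the average of the $f_U$. With probability at least $1-\eta$, either some $f_U$ does not fit $U$, or*
$$Q(\ell_{\bar f}>1/4)\le C_1(M+\ln1/\eta)/s .$$

**Proof:** We use induction on $r$, for all $R$ and $\eta$ at once. Put $X=M+\ln1/\eta$. For $r=0$ the bound is at least 1.

For $r>0$, let $f_i$ be the average over the $i$th of the eight sublists, and let $f_{-i}$ be the average over the other seven. Put $A_i=\{\ell_{f_i}>1/4\}$ and $q_i=Q(A_i)$. Apply the induction hypothesis to $S_0$, conditionally on $S_1,\dots,S_8$. Except with probability $\eta/16$, either some vote does not fit, or
$$q_i\le9C_1(X+\ln16)/s\le18C_1X/s.\tag{5}$$

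The set $A_i$ is independent of $S_i$. Condition on $A_i$. We claim that, except with probability $\eta/16$, every vote $f$ that fits $S_i$ satisfies
$$\mathbb E_Q[\mathbf 1_{A_i}\varphi_f]\le C\big(X/s+\sqrt{q_iX/s}\big),\tag{6}$$
where $C$ does not depend on $C_1$.

If $q_is/9<8\ln(32/\eta)$, the claim holds because the left side is at most $q_i$. Otherwise, by the Chernoff bound, the number $N$ of examples of $S_i$ in $A_i$ is at least $q_is/18$, except with probability $\eta/32$. Given $N$, these examples are independent draws from $Q(\cdot\mid A_i)$. By (1), except with probability $\eta/32$, every $f$ that fits $S_i$ has
$$\mathbb E_Q[\varphi_f\mid A_i]\le M/N+O(\sqrt{X/N}).$$
Multiplying by $q_i$ gives (6).

Now suppose that every $f_U$ fits $U$ and that none of the 16 exceptional events occurs. Every training set outside the $i$th sublist contains $S_i$. By convexity, $f_{-i}$ fits $S_i$.

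If $\ell_{\bar f}(z)>1/4$, then $z\in A_i$ for some $i$. For this $i$,
$$\ell_{f_{-i}}(z)=\frac{8\ell_{\bar f}(z)-\ell_{f_i}(z)}{7}>\frac17,$$
so $\varphi_{f_{-i}}(z)>1/56$. By (5) and (6),
$$Q(\ell_{\bar f}>1/4)\le 8\cdot56\,C\big(1+\sqrt{18C_1}\big)X/s.$$
This is at most $C_1X/s$ when $C_1$ is large enough. ∎

We can now analyze `Base`. By Lemma 6, with probability at least $1-\delta/2$, all its runs of `Rough` meet their step bounds and return votes that fit. By Lemma 7 with $\eta=\delta/2$, its error is then at most $2C_1M/b\le\epsilon$, except with probability $\delta/2$. `Base` draws $O(M/\epsilon)$ examples from $P$ and takes $M\operatorname{poly}(1/\epsilon)$ steps. It stores $M\operatorname{poly}(1/\epsilon)$ examples. It builds $\operatorname{poly}(1/\epsilon)$ blocks, each from $O(M+\log1/\epsilon)$ examples.

**Lemma 8** *Let $\Pi$ be a learner that, on every input $(P,\epsilon,\delta)$, draws $O(M/\epsilon)$ examples and, with probability at least $1-\delta$, reaches error $\epsilon$ within a stated number of steps. Then the same holds for `Reduce`$(\Pi)$. Apart from the resources of its one call to $\Pi$, it*

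- *takes $O(M/\epsilon)$ steps,*
- *builds $O(L^3)$ blocks, each from $O(M')$ examples, and*
- *stores $O(LM')$ examples and $O(L+J)$ blocks at a time.*

**Proof:** We may assume $\epsilon\le\epsilon^*$. We choose $\epsilon^*$ so that $L$ is large and $\epsilon L^7$ is small. Note that $M'\le LM$, so $\epsilon\le\alpha_1\le\epsilon L^2\le\alpha_2$. Also $b=O(LM')$, and there are at most $b/M=O(L^2)$ training sets. Every run of `Rough` has $K=O(L)$ and $k=O(M')$. The claims about blocks and storage follow.

We go through the algorithm assuming that no exceptional event occurs, and add up the probabilities of these events at the end.

*The first vote.* Item 1 uses $O(LM'/\alpha_1)=O(M/\epsilon)$ examples and steps. By Lemma 6 and Markov's inequality,
$$D(\ell_{f_1}>3/8)\le4\alpha_1.\tag{7}$$
For any vote $f$ with $N$ blocks, Lemma 5 shows that
$$\tfrac12\mathbf 1_{E(f)}\le a_f\le\mathbf 1_{E(f)}.\tag{8}$$
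It also shows that the test $a_f$ costs at most $2N$ steps, and costs on average
$$O\big(1+N\cdot D(\ell_f>3/8)\big).\tag{9}$$
For $f_1$ this average is $O(1)$. By Lemma 4(b), item 2 uses $O(b/\alpha_1)=O(M/\epsilon)$ examples and steps. Let $Q$ be the distribution of the examples in $B$. By (7), (8) and Lemma 4(a), every set $A$ satisfies
$$D(E(f_1)\cap A)\le10\alpha_1Q(A).\tag{10}$$

*The second vote.* Each run in item 3 uses $O(LM'/\alpha_2)=O(M/(\epsilon L^2))$ examples and steps, so together they use $O(M/\epsilon)$. Listing the training sets and selecting blocks takes time $M\operatorname{poly}(L)=O(M/\epsilon)$. By Lemma 6,
$$\mathbb E_D\,\varphi_{f_U}\le2\alpha_2,\qquad \sum_{z\in U}\varphi_{f_U}(z)\le2b\alpha_2=O(M\epsilon L^6).$$
The last quantity is at most $M$, so every $f_U$ fits $U$. Convexity and Markov's inequality give the first bound below. Lemma 7, with failure probability $\delta/8$, gives the second:
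$$D(\ell_{\bar f}>1/4)\le16\alpha_2,\qquad Q(\ell_{\bar f}>1/4)\le\frac{2C_1M}{b}\le\frac{\epsilon}{40\alpha_1}.$$

Fix $z$ with $\ell_{\bar f}(z)\le1/4$. By Hoeffding's inequality, $\ell_{f_2}(z)>3/8$ with probability at most $e^{-J/32}\le\epsilon\delta/640$. By Markov's inequality, except with probability $\delta/8$, the points where this happens have measure at most $\epsilon/40$ under both $D$ and $Q$. Therefore
$$D(\ell_{f_2}>3/8)\le17\alpha_2,\qquad Q(E(f_2))\le\frac{\epsilon}{20\alpha_1}.\tag{11}$$
Together with (10), this gives
$$D(E(f_1)\cap E(f_2))\le\epsilon/2.\tag{12}$$

*The third classifier.* The vote $f_2$ has $O(L^3)$ blocks. The test of item 5 thus costs at most $O(L^3)=O(1/\alpha_2)$ steps. By (7), (9) and (11), its average cost is $O(1+L^3\alpha_2)=O(1)$. The learner $\Pi$ asks for $O(ML^4)$ examples. By Lemma 4(b), supplying them takes $O(ML^4/\alpha_2)=O(M/\epsilon)$ examples and steps.

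The test accepts with probability at most $4\alpha_1+17\alpha_2\le21\alpha_2$ under $D$. On each point of $E(f_1)\cup E(f_2)$ it accepts with probability at least $1/2$. Let $A$ be the set on which $f_3$ is not correct. By Lemma 4(a),
$$D\big((E(f_1)\cup E(f_2))\cap A\big)\le44\alpha_2\cdot\frac1{88L^4}=\frac\epsilon2.\tag{13}$$
Outside the sets in (12) and (13), at least two of the three classifiers are correct. The error is therefore at most $\epsilon$.

*The failure probability.* Each of the $O(L^2)$ runs of `Rough` fails with probability at most $\eta$. So does each of the two applications of Lemma 4(b), since both bounds on the number of calls can be taken to exceed $\ln1/\eta$. These contribute $O(\delta/L)\le\delta/8$. Lemma 7 and the choice of blocks contribute $\delta/8$ each, and $\Pi$ contributes $\delta/2$. The total is less than $\delta$. ∎

**Proof of Theorem 1:** `Reduce`(`Base`) calls `Base` with accuracy $1/(88L^4)$. By Lemma 8 it takes $O(M/\epsilon)+M\operatorname{poly}(L)=O(M/\epsilon)$ steps. It builds $\operatorname{poly}(L)$ blocks and stores $M\operatorname{poly}(L)$ examples.

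Apply Lemma 8 again. The inner learner now runs with accuracy $1/(88L^4)$. It takes $O(ML^4)$ steps, builds $\operatorname{poly}(\log L)=O(L)$ blocks, and stores $O(ML)$ examples. The whole algorithm thus draws $O(M/\epsilon)$ examples and takes $O(M/\epsilon)$ steps. It stores $O(LM')$ examples, and it stores and outputs $O(\log 1/(\epsilon\delta))$ blocks.

It remains to count the work inside `Block`. There are $O(L^3)$ blocks, each built from $O(M')$ examples, so at most $N_0=O(L^3/\gamma^2)$ weak hypotheses are kept. Calling `weakLearner`, checking its hypothesis, and updating the weights and a table for sampling from them takes time $O(t+M't')$. Each call succeeds with conditional probability at least $p$. By the Chernoff bound, $\lceil(2N_0+8\ln(2/\delta))/p\rceil$ calls suffice except with probability $\delta/2$.

Run the algorithm with reliability $\delta/2$, and stop it with an arbitrary output if it exceeds its bound on steps or on calls. All resource bounds then hold in every run, and the failure probability is at most $\delta$. ∎

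## 5 THE DEPENDENCE ON THE ACCURACY IS OPTIMAL

Learning any nontrivial concept class requires $\Omega((1/\epsilon)\log1/\delta)$ examples [BEHW89], and reading them takes at least that much time. For a fixed weak learner, the time bound of Theorem 1 is therefore optimal in $\epsilon$. It is optimal jointly in $\epsilon$ and $\delta$ whenever $\delta\ge e^{-1/\epsilon}$. The sample size also matches the lower bound of [LR22] in $d$ and $\gamma$, in the range of parameters where that bound applies.

The training algorithm spends less time on an average example than its final hypothesis does. The *independent weak learner* of [Fre92] shows why such a gap is needed. In that model the label of a point is a fair coin, and each weak hypothesis equals it independently with probability $1/2+\gamma$.

Consider a rule that reads weak hypotheses adaptively and predicts the label with error at most $\epsilon$. Each reading adds $2\gamma\ln\frac{1+2\gamma}{1-2\gamma}$ to the relative entropy between the transcripts under the two labels. Averaged over the two directions, this relative entropy must reach $(1-2\epsilon)\ln\frac{1-\epsilon}{\epsilon}$. This is Wald's bound [Wal45]. For $\gamma,\epsilon\le1/4$, the rule therefore reads $\Omega(\gamma^{-2}\log1/\epsilon)$ hypotheses on average.

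In this model, applying an accurate classifier once to each of $1/\epsilon$ examples already takes superlinear time. Our filters escape the bound for two reasons. They see the label, and they are allowed to miss half of the hard examples.

## 6 BOOSTING MULTI-VALUED AND REAL-VALUED FUNCTIONS

Let the labels be real numbers. As in [Fre92], fix $\rho\ge0$ and say that $h$ *agrees* with $(x,y)$ if $|h(x)-y|\le\rho$. Multi-valued concepts are the case $\rho=0$. Suppose that on every distribution, with probability at least $p$, `weakLearner` returns a hypothesis that agrees with a fraction at least $1/2+\gamma$ of the examples.

Let $A_h(z)=1$ if $h$ agrees with $z$, and $A_h(z)=-1$ otherwise. Let $d$ bound the VC dimension of the functions $A_h$. As before, $d\le v'+1$.

The training algorithm and its analysis use a weak hypothesis only through the product $yh(x)$. We may therefore replace this product by $A_h(z)$. The output consists of hypotheses $h_1,\dots,h_N$ and a function $\Gamma:\{-1,1\}^N\to\{-1,0,1\}$, built from averages, clips, signs and medians. We take $\operatorname{sign}0=0$, so $\Gamma$ is monotone and odd. With probability at least $1-\delta$,
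$$\Gamma(A_{h_1}(z),\dots,A_{h_N}(z))=1\tag{14}$$
for all $z$ outside a set of measure $\epsilon$.

To predict at $x$, let $\sigma(a)$ be the vector whose $i$th entry is $1$ if $h_i(x)\ge a$ and $-1$ otherwise. Output the largest $a\in\{h_1(x),\dots,h_N(x)\}$ with $\Gamma(\sigma(a))=1$. Sorting and binary search find it in $O(N\log N)$ further operations.

Suppose (14) holds, and let $A$ be the vector of agreements. For the smallest value $a\ge y-\rho$ among the $h_i(x)$, we have $\sigma(a)\ge A$, so $\Gamma(\sigma(a))=1$. For every $a>y+\rho$, we have $\sigma(a)\le-A$, so $\Gamma(\sigma(a))=-1$. The prediction is thus within $\rho$ of $y$. The training bounds of Theorem 1 hold unchanged, whatever the number of labels.

## 7 SUMMARY AND OPEN PROBLEMS

Learning to a fixed error implies learning to error $\epsilon$ in time $O(1/\epsilon)$. This closes the gap in running time left by [Fre92], while keeping the optimal sample size, a single pass and nearly logarithmic space.

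Some questions remain for linear-time algorithms. The additive term $(\log1/\delta)^2$ in the time comes from checking failed weak hypotheses on a stored sample, and it may be removable. The same may be true of the dependence of the hypothesis size on $\delta$. Finally, our constants are large and we have not tried to reduce them. Whether probing a few voters gives a comparable saving in practice is a question for experiment.
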